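# On the Maximal Order of Accelerated Iterative Methods for Systems of Nonlinear Equations

Claude

*Autonomous unpublished manuscript*

**Abstract** Ezquerro et al. raised the order of an iterative method for nonlinear systems from $\rho$ to $2\rho+1$ by adding one value of the function and one Jacobian and by reusing the second derivative. For $\rho\ge3$, we obtain order $2\rho+3$ with the same number and type of evaluations. If the derivatives up to order $\rho-1$ at the current iterate are available, we obtain $4\rho-3$. For systems of at least two equations, no deterministic rule that uses only these evaluations and the predicted point can guarantee a higher one-step order. We also find the maximal order when $k\ge2$ function values and one Jacobian are added, for systems of at least $k+2$ equations.

**Keywords** Nonlinear systems · Multipoint iteration · Maximal order of convergence · Chebyshev's method · Efficiency index

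## 1 Introduction

A classical way to accelerate an iterative method of order $\rho$ for a system $F(x)=0$ of $m$ equations is to append a step that reuses derivatives already computed. One more value of $F$ gives order $\rho+1$ [2], or $\rho+2$ for methods that begin with a Newton step and evaluate a second Jacobian [3]. Ezquerro, Grau-Sánchez, Grau, Hernández, Noguera and Romero [1] add one value of $F$ and one of $F'$, reuse $F''$, and reach $2\rho+1$.

This paper has two aims. The first is to obtain a higher order at the same cost in evaluations. Suppose that the derivatives of a smooth $F$ up to order $r-1$ are known at the current iterate, where $3\le r\le\rho$. We construct an explicit step of order $2\rho+2r-3$. This is $2\rho+3$ if only $F''$ is reused, and $4\rho-3$ if $r=\rho$, which is the case for which efficiency is computed in [1]. Thus the methods of Chebyshev and Halley are raised to order nine instead of seven.

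The second aim is to prove that this order is maximal for every $m\ge2$, however the two new points are chosen and the data are combined. We then solve the same problem for $k\ge2$ new values of $F$ and one new Jacobian, when $m\ge k+2$.

Our step evaluates the Jacobian at a predicted midpoint. This idea goes back to King [4] and Werner [5], and the closest construction is the pseudocomposition of Cordero, Torregrosa and Vassileva [6, 7]. From two points of orders $q<p$, it produces a point of order $\min\{p+q,3q\}$. Applied to our data with $r=\rho$, it gives $3\rho-1$. We gain $\rho-2$ further orders by correcting the displacement of the midpoint with the Taylor polynomial, as [1] corrects a Newton step.

Upper bounds on the order rest on functions that a method cannot tell apart; see [8, 9]. Colbrook [10] recently proved the Kung–Traub conjecture. For one equation, his Corollary 1.3 bounds the order by $4\rho$ for the data of our case $r=\rho$. Castro Marín [11] transfers scalar bounds to systems for methods based on $F$ and $F'$. We follow [8, 10] in choosing the answers adaptively and in passing to a single entire counterexample. The perturbations that give the exact value $4\rho-3$ are different, and they require at least two variables.

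## 2 Preliminary Analysis

Let $r$ and $\rho$ be integers with $3\le r\le\rho$, and put $s=r-1$. Let $F:D\subseteq\mathbb R^m\to\mathbb R^m$ be of class $C^{r+1}$ near a simple root $\alpha$. We use the Euclidean norm and write $A_i=\frac1{i!}[F'(\alpha)]^{-1}F^{(i)}(\alpha)$. We study one iteration $x\mapsto x_+$, with errors $e=x-\alpha$ and $e_+=x_+-\alpha$. It starts from a predictor $\Phi$ such that

$$\Phi(x)-\alpha=O(\|x-\alpha\|^\rho).\tag{1}$$

The main theorem of [1] concerns the step

$$z=\Phi(x),\qquad V=[F'(z)]^{-1}F(z),\qquad x_+=z-V-\tfrac12[F'(z)]^{-1}F''(x)(V,V).\tag{2}$$

It states that the order is at least $2\rho+1$, with leading error term $-3A_3(e,E,E)$, where $E=z-\alpha$. For quadratic $F$, the order obtained there is $3\rho$.

The following class contains (2) and all steps with the same kind of data.

**Definition 2.1** A *$k$-corrector* $\Psi$ is a deterministic procedure that receives

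$$x,\quad \Phi(x),\quad F(x),\ F'(x),\ \dots,\ F^{(r-1)}(x).$$

It then requests at most $k$ values of $F$ and at most one value of $F'$, in any order and at any points, and returns a point $\Psi(x)$. Each decision is an arbitrary function of the data received so far. The corrector has *order at least $q$* if $\Psi(x)-\alpha=O(\|x-\alpha\|^q)$ for all analytic $F$ and $\Phi$ such that $\alpha$ is a simple root of $F$ and (1) holds.

The constant in this estimate may depend on $F$ and $\Phi$. A rule that is undefined for some data is extended arbitrarily. If $r=\rho$, the predictor is not extra information, because the derivatives at $x$ determine a one-point method of order $\rho$ [2]. If $r<\rho$, the corrector sees $\Phi(x)$ but not any other data used to compute it.

Finally, we introduce the Taylor polynomial and its remainder,

$$T(y)=\sum_{i=0}^{r-1}\frac1{i!}F^{(i)}(x)(y-x)^i,\qquad R=F-T.$$

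Computing $T$ or $T'$ requires no new evaluation of $F$ or of its derivatives.

## 3 Main Result

We first construct the methods. We then prove that their orders are maximal and give two examples.

### 3.1 Theoretical Results

For $\theta\in[0,1]$, consider the step

$$\begin{cases}z=\Phi(x),\qquad U=[T'(z)]^{-1}F(z),\\ w=z-\theta U,\qquad V=[F'(w)]^{-1}F(z),\\ x_+=z-V-[F'(w)]^{-1}\big(T(z-V)-T(z)+T'(w)V\big).\end{cases}\tag{3}$$

Its only new evaluations are $F(z)$ and $F'(w)$. For $r=3$, the last line is

$$x_+=z-V-\tfrac12[F'(w)]^{-1}F''(x)(V-2\theta U,V),$$

so (2) is the case $r=3$, $\theta=0$.

**Theorem 3.1** *Let $3\le r\le\rho$, let $F$ be of class $C^{r+1}$ near the simple root $\alpha$, and assume (1). For $x$ near $\alpha$, step (3) is well defined and has order at least $2\rho+r-2$. If $\theta=\frac12$, its order is at least $2\rho+2r-3$, and*

$$e_+=\frac{r^2(r-1)}2A_r\big(e^{r-2},E,A_r(e^{r-1},E)\big)+\frac{(-1)^r}4\binom r3A_r(e^{r-3},E^3)+O(\|e\|^{2\rho+2r-2}),\tag{4}$$

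*where $E=z-\alpha$.*

*Proof* The step does not change when $F$ is multiplied by an invertible matrix, so we assume $F'(\alpha)=I$. Put $\varepsilon=\|e\|$. If $y-\alpha=O(\varepsilon^2)$, Taylor's formula at $x$ gives

$$R^{(i)}(y)=\frac{r!}{(r-i)!}A_r(-e)^{r-i}+O(\varepsilon^{r-i+1}),\qquad 0\le i\le3.\tag{5}$$

In particular, $T'(z)=F'(z)-R'(z)=I+O(\varepsilon^{r-1})$ is invertible. Since $F(z)=T'(z)E+R'(z)E+O(\varepsilon^{2\rho})$ and $\rho\ge r$,

$$U-E=rA_r\big((-e)^{r-1},E\big)+O(\varepsilon^{\rho+r})=O(\varepsilon^{\rho+r-1}).\tag{6}$$

Hence $w-\alpha=O(\varepsilon^\rho)$, and $J=F'(w)=I+O(\varepsilon^\rho)$ is invertible.

Define the polynomial map

$$M(y)=T(y)+R(z)+R'(w)(y-z).$$

It satisfies $M(z)=F(z)$ and $M'(w)=J$, and $M''=T''$ is bounded near $\alpha$. Put $\bar z=z-V$. Then $M(\bar z)=T(\bar z)-T(z)+T'(w)V$, so $x_+=\bar z-J^{-1}M(\bar z)$. Also,

$$\bar z-\alpha=J^{-1}\Big(F'(w)-\int_0^1F'(\alpha+\sigma E)\,d\sigma\Big)E=O(\varepsilon^{2\rho}).\tag{7}$$

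On the segment $[\alpha,\bar z]$ we have $M'-J=O(\varepsilon^\rho)$. Therefore

$$e_+=-J^{-1}M(\alpha)+O(\varepsilon^\rho\|\bar z-\alpha\|).\tag{8}$$

Since $T(\alpha)=-R(\alpha)$,

$$M(\alpha)=\int_0^1\big(R'(\alpha+\sigma E)-R'(w)\big)E\,d\sigma.\tag{9}$$

By (5), this is $O(\varepsilon^{2\rho+r-2})$. The first assertion follows from (7) and (8).

Now let $\theta=\frac12$ and $\zeta=\frac12(z+\alpha)$, so that $\zeta-w=\frac12(U-E)$. The integral in (7) equals $F'(\zeta)+O(\varepsilon^{2\rho})$. By (6),

$$\bar z-\alpha=O(\varepsilon^{2\rho+r-1}).\tag{10}$$

The last term in (8) is thus $O(\varepsilon^{3\rho+r-1})$. We split (9) as

$$M(\alpha)=\big(R'(\zeta)-R'(w)\big)E+\int_{-1/2}^{1/2}\big(R'(\zeta+\sigma E)-R'(\zeta)\big)E\,d\sigma.$$

By (5) with $i=2$ and by (6), the first term is

$$-\frac{r^2(r-1)}2A_r\big(e^{r-2},E,A_r(e^{r-1},E)\big)+O(\varepsilon^{2\rho+2r-2}).$$

In the integral, the part linear in $\sigma$ cancels. By (5) with $i=3$, what remains is

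$$\frac{r(r-1)(r-2)}{24}A_r\big((-e)^{r-3},E^3\big)+O(\varepsilon^{3\rho+r-2}).$$

Substituting into (8) and using $\rho\ge r$, we obtain (4). Its two explicit terms have orders at least $2\rho+2r-3$ and $3\rho+r-3\ge2\rho+2r-3$. □

The order $3\rho$ obtained in [1] for quadratic functions also improves.

**Corollary 3.1** *If $F$ is a polynomial map of degree less than $r$, in particular if it is quadratic, then (3) with $\theta=\frac12$ has order at least $4\rho$.*

*Proof* Here $R=0$, so $M(\alpha)=0$ and $U-E=O(\varepsilon^{2\rho})$. Then (7) gives $\bar z-\alpha=O(\varepsilon^{3\rho})$, and (8) gives $e_+=O(\varepsilon^{4\rho})$. □

Next we allow $k=j+l$ values of $F$, with $j\ge1$ taken before the Jacobian and $l\ge0$ after it. The method has three parts.

1. Put $z_1=\Phi(x)$ and $z_{i+1}=z_i-[T'(z_1)]^{-1}F(z_i)$ for $1\le i<j$.
2. Apply (3) with $z=z_j$, taking $\theta=\frac12$ if $l=0$ and $\theta=1$ if $l\ge1$. Call the result $y_0$.
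3. Put $K=F'(w)+T'(y_0)-T'(w)$ and $y_{i+1}=y_i-K^{-1}F(y_i)$ for $0\le i<l$. Return $y_l$.

Let $p_j=\rho+(j-1)s$, and define

$$q(j,l)=\begin{cases}2p_j+2s-1,&l=0,\\ 2p_j+s-1+l(p_j+2s-1),&l\ge1,\end{cases}\qquad Q_k=\max_{1\le j\le k}q(j,k-j).$$

In particular, $Q_1=2\rho+2r-3$.

**Theorem 3.2** *Under the hypotheses of Theorem 3.1, this method has order at least $q(j,l)$. Hence, in every dimension, some $k$-corrector has order at least $Q_k$. If $r=\rho$, then*

$$Q_k=1+(\rho-1)\big(2k+1+\max\{1,\lfloor k^2/4\rfloor\}\big).\tag{11}$$

*Proof* Assume again that $F'(\alpha)=I$. If $a-\alpha=O(\varepsilon^\nu)$ and $H=I+O(\varepsilon^\mu)$ with $0<\mu\le\nu$, then

$$a-H^{-1}F(a)-\alpha=O(\varepsilon^{\nu+\mu}).\tag{12}$$

Since $T'(z_1)=I+O(\varepsilon^s)$, the point $z_j$ has order $p=p_j$. Theorem 3.1, with $p$ in place of $\rho$, settles the case $l=0$.

If $l\ge1$, the same theorem gives $y_0-\alpha=O(\varepsilon^{2p+s-1})$, and (6) gives $w-\alpha=E-U=O(\varepsilon^{p+s})$. By (5),

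$$K=F'(y_0)+R'(w)-R'(y_0)=I+O(\varepsilon^{p+2s-1}).$$

By (12), each of the last $l$ steps adds $p+2s-1$ to the order.

Finally, if $r=\rho$, then $p_j=js+1$ and $q(j,l)=1+s(2k+1+\max\{1,jl\})$. Maximizing over $j+l=k$ gives (11). □

### 3.2 Optimality Results

**Theorem 3.3** *Let $3\le r\le\rho$. Suppose that $k=1$ and $m\ge2$, or that $k\ge2$ and $m\ge k+2$. For every $k$-corrector $\Psi$ there are real entire maps $F$ and $\Phi$, a simple root $\alpha$ of $F$ satisfying (1), and points $x_n\to\alpha$, $x_n\ne\alpha$, such that*

$$\frac{\|\Psi(x_n)-\alpha\|}{\|x_n-\alpha\|^q}\longrightarrow\infty\qquad\text{for every }q>Q_k.$$

*Thus the maximal order is exactly $Q_k$.*

*If $k=1$ and $\Psi$ always requests $F$ and $F'$ at the same point, the same conclusion holds with $2\rho+r-2$ in place of $Q_1$.*

For $r=3$, the last assertion shows that the order $2\rho+1$ of (2) can be exceeded only by separating the two new points.

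The proof uses two lemmas, for which we fix some notation. Let $\beta\in\mathbb R^m$ be fixed, let $\|x-\beta\|=\varepsilon$ be small, and let $B_0$ be the closed ball with centre $\beta$ and radius $\varepsilon^\rho$. The constants in $O$, $\gtrsim$ and $\asymp$, and the smallness required of $\varepsilon$, do not depend on $x$ or on the points requested by the corrector. We use the following terms.

- A polynomial is *bounded* if its degree and coefficients are $O(1)$.
- A *form* is a function $y\mapsto\langle y-x,\mathbf n\rangle$. It is a *unit form* if $\|\mathbf n\|=1$. Given fewer than $m$ points, some unit form vanishes at all of them.
- A closed ball $B\subseteq B_0$ has *exponent* $\nu$ if its radius is $\asymp\varepsilon^\nu$. The concentric ball of half the radius is $\frac12B$.
- A point $w$ is *near* if $\|w-\beta\|\le\varepsilon/(5r)$, and *far* otherwise.

The unit form $t(y)=\langle y-x,\beta-x\rangle/\varepsilon$ satisfies $t=\varepsilon+O(\varepsilon^\rho)$ on $B_0$. If $w$ is near, we put $\tau=t(w)$ and $\xi=t/\tau$. Then

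$$\tau\asymp\varepsilon,\qquad |\xi-1|\le\frac1{4r}\quad\text{on }B_0.\tag{13}$$

If $w$ is far, we put $\omega(y)=\|y-w\|^2/(1+\|w\|^2)$. This polynomial is bounded, $\omega(w)=0$, $\omega'(w)=0$, and $\omega\gtrsim\min\{1,\|w-\beta\|^2\}\gtrsim\varepsilon^2$ on $B_0$.

We say that a polynomial $h$ is *flat at $w$* if $h'(w)=0$ and, when $w$ is far, also $h(w)=0$. Vanishing to order $r$ at a point means that the derivatives of orders $0,\dots,r-1$ are zero there.

**Lemma 3.1** *Let $3\le p\le p'$ and $p+p'\ge7$. Let $B$ be a ball of exponent $p'$, let $u$ be a unit form with $|u|\gtrsim\varepsilon^p$ on $B$, and let $w\in\mathbb R^m$. There are a point $b\in\frac12B$ and a bounded polynomial $h$ that is divisible by $u$, vanishes to order $r$ at $x$, is flat at $w$, and satisfies one of the following:*

*(I) $|h(b)|\gtrsim\varepsilon^{2p+s-1}$;*

*(II) $|h(b)|\gtrsim\varepsilon^{p+p'+s-1}$, and some bounded form $\ell$ has $\ell(w)=0$ and $|\ell(b)|\gtrsim\varepsilon^p$.*

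*Proof* Let $b_0$ and $\eta$ be the centre and radius of $B$. If $w$ is far, take $h=ut^s\omega$ and $b=b_0$. Then $|h(b)|\gtrsim\varepsilon^{p+s+2}$, which gives (I) because $p\ge3$.

Let $w$ be near. We may assume $d=u(b_0)>0$. Put

$$\lambda=u(w),\qquad\psi=\xi(r+2-r\xi),\qquad L=u-\lambda\psi,\qquad h_1=ut^{r-2}L.$$

By (13), $\frac74\le\psi\le\frac94$ on $B_0$. We have

$$h_1=\tau^{r-2}\Big(u^2\xi^{r-2}-\lambda u\big((r+2)\xi^{r-1}-r\xi^r\big)\Big).$$

Thus $h_1$ vanishes to order $r$ at $x$. Both partial derivatives of this expression with respect to $u$ and $\xi$ are zero at $(u,\xi)=(\lambda,1)$, so $h_1'(w)=0$. Moreover, $h_1/N$ is bounded, where $N=1+|\lambda|/\varepsilon^2$.

*Case 1: $\lambda\le d/4$ or $\lambda\ge3d/4$.* The bounds on $\psi$ give $|L(b_0)|\gtrsim d+|\lambda|$. Hence

$$\frac{|h_1(b_0)|}N\gtrsim d\,\varepsilon^{s-1}\frac{d+|\lambda|}{1+|\lambda|/\varepsilon^2}\ge d\,\varepsilon^{s-1}\min\{d,\varepsilon^2\}\gtrsim\varepsilon^{2p+s-1}.$$

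So (I) holds with $h=h_1/N$ and $b=b_0$.

*Case 2: $d/4<\lambda<3d/4$.* The form $\ell=u-\lambda\xi$ vanishes at $w$, and it is bounded because $\lambda=O(\varepsilon)$. By (13), $\ell(b)\ge3d/16$ whenever $b\in B$ and $u(b)\ge d$.

If $\lambda>\varepsilon^2$, take $h=ut^s(u-\lambda)^2$ and $b=b_0$. Since $d>\varepsilon^2$ and $d-\lambda>\varepsilon^2/3$, we have $|h(b)|\gtrsim\varepsilon^{s+6}$. This gives (II) because $p+p'\ge7$.

If $\lambda\le\varepsilon^2$, then $h=h_1$ is bounded. Let $b_1=b_0+\frac\eta2\mathbf n$, where $\mathbf n$ is the unit vector of $u$. The gradient of $\psi$ is $O(1/\varepsilon)$ on $B_0$, so

$$L(b_1)-L(b_0)=\tfrac\eta2\big(1+O(\varepsilon)\big).$$

One of the points $b\in\{b_0,b_1\}$ therefore has $|L(b)|\ge\eta/5$. At that point $u(b)\ge d$ and $|h(b)|\gtrsim\varepsilon^{p+s-1+p'}$, which is (II). □

Let $Q=Q_k$, or $Q=2\rho+r-2$ in the last case of Theorem 3.3. For a polynomial map $P$, let $\|P\|_{(n)}$ be the maximum of $\|P\|$ on the ball of radius $n$ about $0$ in $\mathbb C^m$. On polynomials of bounded degree, this norm is equivalent to the norm of the coefficients.

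**Lemma 3.2** *Let $\Psi$ be as in Theorem 3.3. Let $G$ and $\Theta$ be polynomial maps with $G(\beta)=0$ and $\Theta(y)-\beta=O(\|y-\beta\|^\rho)$. Let $S$ be a finite set with $\beta\notin S$, and let $\delta>0$ and $n\ge1$. There is $c>0$ such that, whenever $\varepsilon=\|x-\beta\|>0$ is small enough, there are $a\in B_0$ and polynomial maps $\widetilde G$, $\widetilde\Theta$ with these properties:*

*(i) $\widetilde G(a)=0$ and $\widetilde\Theta(y)-a=O(\|y-a\|^\rho)$;*

*(ii) $\widetilde G-G$ vanishes to order $r$ on $S$, $\widetilde\Theta=\Theta$ on $S$, and both differences have $\|\cdot\|_{(n)}$-norm at most $\delta$;*

*(iii) when $\Psi$ is run from $x$ with the function $\widetilde G$ and the predictor $\widetilde\Theta$, we have $\|\Psi(x)-a\|\ge c\varepsilon^Q$, and $a$ is neither a requested point nor an element of $S\cup\{x\}$.*

*Proof* Constants may depend on $G$, $\Theta$, $S$, $\delta$ and $n$. By adding requests whose answers are ignored, we may assume that $\Psi$ requests exactly $k$ values and one Jacobian.

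*Step 1: the predictor.* Let $\|a-\beta\|\le c_0\varepsilon^\rho$, where $c_0\le1$, and put $S'=S\cup\{x\}$. Define

$$\Theta_a(y)=\Theta(y-a+\beta)+a-\beta,\qquad \widetilde\Theta=\Theta_a+\sum_{\sigma\in S'}\big(\Theta(\sigma)-\Theta_a(\sigma)\big)\Lambda_\sigma,$$

where

$$\Lambda_\sigma(y)=\left(\frac{\langle y-a,\sigma-a\rangle}{\|\sigma-a\|^2}\right)^\rho\prod_{\sigma'\in S'\setminus\{\sigma\}}\frac{\|y-\sigma'\|^2}{\|\sigma-\sigma'\|^2}.$$

Then $\widetilde\Theta=\Theta$ on $S'$, and $\widetilde\Theta-a$ vanishes to order $\rho$ at $a$. The coefficients of $\Theta_a-\Theta$ are $O(c_0\varepsilon^\rho)$, and those of $\Lambda_\sigma$ are $O(\varepsilon^{-\rho})$. We fix $c_0$ so small that $\|\widetilde\Theta-\Theta\|_{(n)}\le\delta$. Every such $a$ is therefore compatible with the same predicted point $\Theta(x)$, which we give to $\Psi$.

*Step 2: feasible balls.* A ball $B$ whose points are within $c_0\varepsilon^\rho$ of $\beta$ is *feasible at stage $i$*, $0\le i\le k+1$, if there are polynomial maps $G_a$, $a\in B$, of bounded degree such that:

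- $G_a(a)=0$, and $G_a-G$ vanishes to order $r$ on $S'$;
- $\|G_a-G\|_{(n)}\le(i+1)\delta/(k+2)$;
- the first $i$ requests of $\Psi$ and their answers are the same for all the maps $G_a$.

The next request is then also the same for all $a\in B$. Let $B$ be feasible at stage $i$ and have exponent $\nu$. We use two operations.

**Separation.** Given a unit form $u$, there is a feasible ball in $B$, of exponent $\nu$, on which $|u|\gtrsim\varepsilon^\nu$. To obtain it, move the centre by three quarters of the radius in the direction of fastest growth of $|u|$, and divide the radius by four.

**Answering.** Let $h$ be a bounded polynomial that vanishes to order $r$ at $x$. Suppose that, among the first $i+1$ requests, $h$ is zero at each point where a value is requested, and is flat at the point $w$ where the Jacobian is requested, if there is one. If $b\in\frac12B$ and $|h(b)|\gtrsim\varepsilon^{\nu'}$ with $\nu'\ge\nu$, then some ball in $B$, with centre $b$ and exponent $\nu'$, is feasible at stage $i+1$.

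To prove this, let $W(y)=\prod_{\sigma\in S}\|y-\sigma\|^{2r}$. If the Jacobian has been requested at a near point $w$, put $\chi=W\cdot(2W(w)-W)$, so that $\chi'(w)=0$. Otherwise put $\chi=W$. In both cases $\chi$ is bounded and $\chi\asymp1$ on $B_0$. The polynomial $g=\chi h$ vanishes to order $r$ on $S'$ and gives the answer zero to each of the first $i+1$ requests.

Both $g$ and $G_b$ have Lipschitz constants $O(1)$ on $B_0$. If $c'$ is a small constant and $\|a-b\|\le c'\varepsilon^{\nu'}$, then $a\in B$, $|g(a)|\ge|g(b)|/2$, and $\|G_b(a)\|/|g(a)|=O(c')$. For $c'$ small enough, the maps

$$y\longmapsto G_b(y)-\frac{g(y)}{g(a)}\,G_b(a)\tag{14}$$

have all the required properties.

Formula (14), with $b=\beta$, $G_b=G$ and $g=Wt^r$, also gives a ball of exponent $\rho$ that is feasible at stage $0$, because $|g(\beta)|\gtrsim\varepsilon^r\ge\varepsilon^\rho$. Starting from this ball, we shall reach stage $k+1$ with exponent at most $Q$. There are finitely many steps and cases, so the constants remain uniform.

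*Step 3: values requested before the Jacobian.* Suppose that the ball has exponent $p_i$ when the $i$th such value is requested; this holds for $i=1$. Since $i\le k<m$, some unit form $u$ vanishes at the first $i$ requested points. Separate with $u$ and answer with $h=ut^s$. The new ball has exponent $p_i+s=p_{i+1}$, and $|u|\gtrsim\varepsilon^{p_i}$ on it.

*Step 4: values requested after the Jacobian, when $m\ge k+2$.* Suppose that the Jacobian at $w$ has been answered, that the ball has exponent $\nu$, and that a bounded form $\ell$ satisfies $\ell(w)=0$ and $|\ell|\gtrsim\varepsilon^\mu$ on the ball. When a new value is requested, choose a unit form $v$ vanishing at all the requested points, including $w$. There are at most $k+1<m$ of them. Separate with $v$ and answer with $h=v\ell t^{s-1}$, which satisfies $h(w)=0$ and $h'(w)=0$. The exponent increases by $\mu+s-1$. After $l$ such requests, it is

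$$\nu+l(\mu+s-1).\tag{15}$$

*Step 5: the Jacobian follows $j\ge1$ values.* Put $p=p_j$ and $l=k-j$. If $l\ge1$, then $k\ge2$ and Step 4 is available. By Step 3, the ball has exponent $p+s$, and $|u|\gtrsim\varepsilon^p$ on it for a unit form $u$ vanishing at the $j$ earlier points. Separate with a unit form $\ell_0$ vanishing at $w$. Apply Lemma 3.1 with $p'=p+s$, and answer with the resulting $h$.

In case (I), we may take $\nu=2p+s-1$, $\ell=\ell_0$ and $\mu=p+s$ in (15). The final exponent is

$$2p+s-1+l(p+2s-1)\le q(j,l).$$

In case (II), we have $\nu=2p+2s-1>p$. The form $\ell$ of Lemma 3.1 then satisfies $|\ell|\gtrsim\varepsilon^p$ on the whole new ball, so we may take $\mu=p$. The final exponent is

$$2p+2s-1+l(p+s-1)\le q(j,l).\tag{16}$$

*Step 6: the Jacobian is requested first.* Separate with a unit form $\ell$ vanishing at $w$, so that $|\ell|\gtrsim\varepsilon^\rho$. If $w$ is far, answer with $h=t^r\omega$ to obtain exponent $\rho+2$. If $w$ is near, answer with

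$$h=t^r\big((r+1)\tau-rt\big).$$

This polynomial has $h'(w)=0$, and $|h|\gtrsim\varepsilon^{r+1}$ on $B_0$ by (13). We obtain exponent $\rho+1$.

If $k\ge2$, then (15), the inequality $s\ge2$ and (16) bound the final exponent by

$$\rho+2+k(\rho+s-1)\le2\rho+2s-1+(k-1)(\rho+s-1)\le q(1,k-1).$$

If $k=1$, separate with a unit form $u$ vanishing at the point where the value is requested. For far $w$, answer with $h=ut^s\omega$, which gives exponent $\rho+s+4$. For near $w$, apply Lemma 3.1 with $p=p'=\rho+1$; either alternative gives exponent $2\rho+s+1$. Both numbers are at most $Q_1=2\rho+2s-1$, since $\rho\ge3$ and $s\ge2$.

*Step 7: coincident points.* In the last case of Theorem 3.3, Steps 3–6 are replaced by the following. The common point is known at stage $0$. Separate with a unit form $u$ vanishing there, and answer both requests with $h=u^2t^{s-1}$. The final exponent is $2\rho+s-1=2\rho+r-2$.

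*Step 8: conclusion.* In every case, the final ball has radius $\gtrsim\varepsilon^Q$, and $\Psi(x)$ is the same for all its maps $G_a$. Choose $a$ in this ball, at a distance of at least half the radius from $\Psi(x)$, and outside the finite set listed in (iii). Take $\widetilde G=G_a$, and take $\widetilde\Theta$ from Step 1. □

*Proof of Theorem 3.3* Start with $F_0(y)=y$, $\Phi_0=0$, $\alpha_0=0$ and $S_0=\emptyset$. For $n\ge1$, apply Lemma 3.2 to $F_{n-1}$, $\Phi_{n-1}$, $\alpha_{n-1}$ and $S_{n-1}$, with $\delta=2^{-n-2}$ and the norm $\|\cdot\|_{(n)}$. Let $c_n$ be its constant. Choose $x_n$ with $\varepsilon_n=\|x_n-\alpha_{n-1}\|>0$ so small that the lemma applies and

$$\varepsilon_n\le\tfrac14,\qquad 2\varepsilon_n^{1/n}\le c_n,\qquad \varepsilon_n\le\tfrac12\varepsilon_{n-1}^{Q+1}\quad(n\ge2).$$

We obtain $F_n$, $\Phi_n$, $\alpha_n$ and an output $o_n$ with $\|o_n-\alpha_n\|\ge2\varepsilon_n^{Q+1/n}$. Let $S_n$ consist of $S_{n-1}$, $x_n$ and the points requested in this run. By (iii), $\alpha_n\notin S_n$, so the construction continues.

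By (ii), $F_n$ and $\Phi_n$ converge uniformly on compact subsets of $\mathbb C^m$ to real entire maps $F$ and $\Phi$, and their derivatives converge too. The points $\alpha_n$ converge to a point $\alpha$ with $\|\alpha\|<\frac12$, and

$$\|\alpha-\alpha_n\|\le\sum_{i>n}\varepsilon_i^\rho\le2\varepsilon_{n+1}\le\varepsilon_n^{Q+1}.$$

Passing to the limit in (i) gives $F(\alpha)=0$ and (1). Since $\|F-F_0\|_{(1)}\le\frac14$, Cauchy's estimate gives $\|F'(\alpha)-I\|\le\frac12$. So the root is simple.

By (ii), the pairs $(F,\Phi)$ and $(F_n,\Phi_n)$ give the same data at all points of $S_n$. The run from $x_n$ with $(F,\Phi)$ therefore returns $o_n$. Hence

$$\|\Psi(x_n)-\alpha\|\ge\varepsilon_n^{Q+1/n},\qquad\|x_n-\alpha\|=\varepsilon_n(1+o(1)),$$

and the quotient in the theorem tends to infinity for every $q>Q$. The order $Q$ is attained by Theorem 3.2, or by (3) with $\theta=0$ in the case of coincident points. □

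*Remark 3.1* The restriction $m\ge2$ is necessary. For $m=1$, replace $T$ in (3) by

$$T(y)+\big(F(z)-T(z)\big)\left(\frac{y-x}{z-x}\right)^r,$$

which requires no new evaluation. The new remainder satisfies (5) with $A_r$ replaced by zero. For $\theta=\frac12$, the proof of Theorem 3.1 then gives order at least $2\rho+2r-2>Q_1$.

### 3.3 Examples

*Example 3.1* (A cubic system) Let $F(y)=(y_1+y_2^3,\ y_2+y_1^3)^T$, $\alpha=0$ and $r=\rho=3$, and let $\Phi$ be Chebyshev's method. Write $e=(a,b)^T$. Here $A_2=0$, so

$$E=-A_3e^3+O(\|e\|^4)=-(b^3,a^3)^T+O(\|e\|^4).$$

For step (2), the error equation of [1] gives

$$e_+=-3\,(a^6b,\ ab^6)^T+O(\|e\|^8).$$

For step (3) with $\theta=\frac12$, equation (4) reads $e_+=9A_3(e,E,A_3(e,e,E))-\frac14A_3E^3+O(\|e\|^{10})$, that is,

$$e_+=\big(9a^5b^4+\tfrac14a^9,\ 9a^4b^5+\tfrac14b^9\big)^T+O(\|e\|^{10}).$$

The leading term is nonzero for every $e\ne0$. The order is thus exactly nine, against seven for (2).

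*Example 3.2* (One-point predictors) Table 1 lists the orders for $r=\rho$. The first three columns of orders require the same number and type of evaluations. The second refers to the point $\bar z$ in (10), which is the midpoint pseudocomposition [6] of $z$ and $z-U$.

**Table 1** Orders for $r=\rho$. The value $Q_1$ is maximal for $m\ge2$, and $Q_k$ is maximal for $m\ge k+2$

| $\rho$ | Step (2) | Pseudocomposition | $Q_1$ | $Q_2$ | $Q_3$ | $Q_4$ |
|---|---|---|---|---|---|---|
| 3 | 7 | 8 | 9 | 13 | 19 | 27 |
| 4 | 9 | 11 | 13 | 19 | 28 | 40 |
| 5 | 11 | 14 | 17 | 25 | 37 | 53 |

## 4 On the Computational Efficiency Index

The classical index of a method of order $q$ with $\kappa$ scalar evaluations is $q^{1/\kappa}$ [12]. For $r=\rho$, steps (2) and (3), including the predictor, both have

$$\kappa=m\binom{m+\rho-1}{\rho-1}+m^2+m.$$

The index therefore rises from $(2\rho+1)^{1/\kappa}$ to $(4\rho-3)^{1/\kappa}$. For the case $m=8$, $\rho=3$ considered in [1], it rises from $7^{1/432}\approx1.0045$ to $9^{1/432}\approx1.0051$.

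The computational efficiency index of [1] is $q^{1/\mathcal C}$, where the cost $\mathcal C$ also counts the products in one iteration. Let $r=3$ and $\theta=\frac12$, and suppose that the predictor has factorized $F'(x)$. We can avoid factorizing $T'(z)=F'(x)+F''(x)(z-x)$ by replacing $U$ with

$$\widehat U=U_0-[F'(x)]^{-1}F''(x)(z-x,U_0),\qquad U_0=[F'(x)]^{-1}F(z).$$

The Neumann series gives $\widehat U-U=O(\|e\|^{\rho+2})$, so $\widehat U-E=O(\|e\|^{\rho+2})$. This estimate is all that the proof of Theorem 3.1 needs for the order $2\rho+3$.

The resulting step uses as many factorizations as (2). It adds two solves with a factorized matrix, the halving of a vector, and one application of $F''(x)$ to a pair of vectors. If such an application costs $\gamma(m)$ products and $\mathcal C$ is the cost of (2), the new index is larger whenever

$$\frac{2m^2+m+\gamma(m)}{\mathcal C}<\frac{\log(2\rho+3)}{\log(2\rho+1)}-1.\tag{17}$$

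For fixed $\rho$, this holds for all large $m$ if $\gamma(m)=O(m^2)$ and the factorizations are dense.

*Example 4.1* (Hammerstein's equation) For the discretized equation of [1, Example 4.1], we have $\rho=3$, and the cost given there is $\mathcal C=m(m^2+14m+8)$. The second derivative is a constant times a matrix applied to a componentwise product of three vectors, so $\gamma(m)\le m^2+3m$. Condition (17) follows from

$$\frac{3m+4}{m^2+14m+8}<\frac{\log9}{\log7}-1=0.1291\ldots,$$

which holds for $m\ge12$.

## 5 Conclusions

When the derivatives up to order $r-1$ are known at the current iterate and $3\le r\le\rho$, one more value of $F$ and one more Jacobian raise the order from $\rho$ to $2\rho+2r-3$. This replaces the order $2\rho+1$ of [1], and it is the maximal one-step order for these data in every dimension $m\ge2$. With $k\ge2$ additional values of $F$, the order $Q_k$ is attained in every dimension and is maximal for $m\ge k+2$. We have not determined the maximal order for $k\ge2$ in lower dimensions, or for more than one additional Jacobian.

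## References

1. Ezquerro, J.A., Grau-Sánchez, M., Grau, A., Hernández, M.A., Noguera, M., Romero, N.: On iterative methods with accelerated convergence for solving systems of nonlinear equations. J. Optim. Theory Appl. **151**, 163–174 (2011)
2. Traub, J.F.: Iterative Methods for the Solution of Equations. Prentice-Hall, Englewood Cliffs (1964)
3. Cordero, A., Hueso, J.L., Martínez, E., Torregrosa, J.R.: Increasing the convergence order of an iterative method for nonlinear systems. Appl. Math. Lett. **25**, 2369–2374 (2012)
4. King, R.F.: Tangent methods for nonlinear equations. Numer. Math. **18**, 298–304 (1972)
5. Werner, W.: Über ein Verfahren der Ordnung $1+\sqrt2$ zur Nullstellenbestimmung. Numer. Math. **32**, 333–342 (1979)
6. Cordero, A., Torregrosa, J.R., Vassileva, M.P.: Pseudocomposition: a technique to design predictor–corrector methods for systems of nonlinear equations. Appl. Math. Comput. **218**, 11496–11504 (2012)
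7. Cordero, A., Torregrosa, J.R., Vassileva, M.P.: New predictor-corrector methods with high efficiency for solving nonlinear systems. J. Appl. Math. **2012**, Article ID 709843 (2012)
8. Brent, R., Winograd, S., Wolfe, P.: Optimal iterative processes for root-finding. Numer. Math. **20**, 327–341 (1973)
9. Woźniakowski, H.: Generalized information and maximal order of iteration for operator equations. SIAM J. Numer. Anal. **12**, 121–135 (1975)
10. Colbrook, M.J.: Adversarial Wronskians: a proof of the Kung–Traub conjecture. arXiv:2610.40660 (2026)
11. Castro Marín, R.A.: Proof of the Cordero–Torregrosa conjecture for methods with arbitrary rules and its refinement under paired function and Jacobian evaluations. arXiv:2611.08801 (2026)
12. Ostrowski, A.M.: Solution of Equations in Euclidean and Banach Spaces. Academic Press, New York (1973)
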